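# A Factorial Law for the Minimax Regret of Smooth Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\beta$-Hölder demand, the optimal regret of dynamic pricing grows like $T^{(\beta+1)/(2\beta+1)}$. Gong and Zhang (2025) obtained this rate with a coefficient of order $\sqrt\beta$, up to logarithms, and asked for a lower bound in $\beta$. We determine the minimax regret jointly in $\beta$, the Hölder constant $L$, the price range and the horizon. When $p_{\max}/p_{\min}$ is bounded, our lower and upper bounds differ by a factor $O(\sqrt{\ln(e\beta)})$. The regret is a sum of two terms. The first is $\sqrt{\beta T}$. The second has the nonparametric exponent, and for fixed $L$ its coefficient decays like $\beta^{-1/4}/\sqrt{\beta!}$ when $p_{\max}=1$. This decay is attainable without knowing $L$. We also find a sharp threshold. If $\beta$ is an integer and the optimal revenue is at least $\underline r$, the minimax regret is $\Theta(\sqrt T)$ for $L<\underline r\,\beta!/p_{\max}^{\beta+1}$, and it has the nonparametric rate above this value.

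## 1 Introduction

A seller who does not know the demand curve must learn it from sales, and loses revenue while doing so. Smoothness limits this loss, because a sale at one price is informative about nearby prices. For $\beta$-Hölder demand, the optimal exponent of the horizon $T$ is $(\beta+1)/(2\beta+1)$ [17].

The exponent is close to $1/2$ already for moderate $\beta$, so the value of further smoothness depends mainly on the coefficient. Known upper bounds on the coefficient grow with $\beta$. Gong and Zhang [9] reduced the growth from $\beta$ to $\sqrt\beta$ and left the lower bound open. Their factor is natural, since a local polynomial has about $\beta$ unknown coefficients.

We show that the factor $\sqrt\beta$ is necessary in front of $\sqrt T$, but that in front of the leading term it can be replaced by a factorially small one. The reason is specific to pricing. A hard instance has many nearly optimal prices, so its demand is close to an equal-revenue curve $v/p$. The $\beta$-th derivative of this curve has size $v\,\beta!/p^{\beta+1}$. A demand function with Hölder constant $L$ can therefore follow it only at a low level or on a short interval. We measure this restriction by one parameter, and show that it governs both the hardest instances and the best policy.

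Our contributions are the following.

- **Lower bound.** Theorem 3.1 holds for all $\beta>1$, $L>0$, $T\ge1$ and all price ranges, with an absolute constant.
- **Matching policy.** Theorem 4.1 attains the same expression up to a factor $O(\sqrt{\ln(e\beta)})$. No logarithm of $T$ or $L$ is lost.
- **Unknown Hölder constant.** Theorem 5.1 identifies, up to the same factor, the best coefficient in a guarantee of the form considered in [9].
- **A threshold for square-root regret.** Theorem 5.2 locates the exact value of $L$ at which the nonparametric rate appears when revenue is bounded below.

### 1.1 Related work

**Nonparametric dynamic pricing.** Equal-revenue lower bounds go back to Kleinberg and Leighton [12]. Wang, Chen and Simchi-Levi [17] established the optimal exponent for smooth demand. It has been extended to linear contextual effects [5] and to unknown smoothness under self-similarity [18]. The closest construction to ours is that of Gong, Zhang, Miao and Zhang [10], who perturb a smooth binary-demand instance with flat revenue. These lower bounds concern the exponent of $T$ for a fixed class. Our question is how the regret varies with the class.

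**Continuum-armed bandits.** Local polynomial methods for smooth rewards appear in [15], and counting near-optimal actions is the basis of zooming [13]. Our policy uses phased elimination with scale-dependent confidence levels [2]. It avoids a union bound over blocks by the idea behind MOSS [1]. Our counting argument adapts the divided-difference proof of sublevel set estimates [6].

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$. The space of polynomials of degree at most $n$ is $\mathcal P_n$, and $\mathrm{kl}$ is the Bernoulli relative entropy.

## 2 Basic Setting

We use the non-contextual model of [9]. Prices lie in $I=[a,1]$, where $0\le a<1$, and we put $\Delta=1-a$. For a general range $[p_{\min},p_{\max}]$, take $a=p_{\min}/p_{\max}$, replace $L$ by $Lp_{\max}^\beta$, and multiply the regret by $p_{\max}$.

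An instance assigns to each price $p$ a distribution on $[0,1]$ with mean $f(p)$. In period $t$ the seller chooses $p_t$ from past observations and sees a fresh draw $d_t$ from the corresponding distribution. The revenue, the gap and the regret are
$$r(p)=pf(p),\qquad G(p)=\max_I r-r(p),\qquad \mathrm{Reg}(T)=\sum_{t=1}^TG(p_t).$$

For $\beta>1$, write $\beta=k+\gamma$ with an integer $k\ge1$ and $\gamma\in(0,1]$.

**Assumption 2.1 (Smoothness).** The function $f:I\to[0,1]$ is $k$ times differentiable and
$$[f]:=\sup_{p\ne p'}\frac{|f^{(k)}(p)-f^{(k)}(p')|}{|p-p'|^\gamma}\le L.$$

Let $R_T(\beta,L)$ be the minimax expected regret over these instances. Define
$$\lambda=\frac{L}{\Gamma(\beta+1)},\qquad \sigma=\min\{1,\beta\Delta\},\qquad \mu=\lambda\sigma^\gamma,\qquad \rho=\max\{a,1/\beta\},$$
and
$$\kappa=\min\Big\{\Delta,\frac{\ln(1+\mu)}{\beta}\Big\},\qquad \Psi=\kappa^{\frac{\beta}{2\beta+1}}L^{\frac1{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$
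The parameter $\kappa$ measures the product of height and length that a flat stretch of revenue can have. It takes the place of $\Delta$ in earlier bounds.

## 3 Lower Bound

### 3.1 Instance design

All instances in this section have Bernoulli demand. We use a standard testing argument in the following form, where $G_i$ is the gap function of $f_i$.

**Lemma 3.1.** Let $f_0,\dots,f_n$ be demand functions with $n\ge2$, and let $\alpha>0$. Suppose that the sets $\{G_i<\alpha\}$, $1\le i\le n$, are pairwise disjoint, and that
$$\frac1n\sum_{i=1}^n\mathrm{kl}(f_0(p),f_i(p))\le\frac{1+G_0(p)/\alpha}{16T}\qquad\text{for all }p\in I.$$
Then every policy has expected regret at least $T\alpha/4$ on one of $f_0,\dots,f_n$.

**Polynomial demand.** Assumption 2.1 admits every polynomial of degree $k$ with values in $[0,1]$. Such a polynomial can have order $k$ optimal prices, each of which can be improved separately.

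**Proposition 3.1.** For every price range and every policy, some demand function in $\mathcal P_k$ causes expected regret at least $c\min\{T,\sqrt{\beta T}\}$.

**Equal-revenue demand.** For $v>0$ and $0<w\le\Delta/4$, let
$$f_{v,w}(p)=\frac vp\Big(1-\Big(1-\frac p{1-w}\Big)_+^{k+1}\Big).$$
This function equals $v/p$ on $[1-w,1]$. To the left it continues as the degree-$k$ Taylor polynomial of $v/p$.

**Lemma 3.2.** The revenue of $f_{v,w}$ is at most $v$, with equality on $[1-w,1]$. Moreover, $f_{v,w}'\le-v$ and $v\le f_{v,w}\le v\min\{1/a,4\beta\}$. The seminorm $[f_{v,w}]$ equals that of $v/p$ on $[1-w,1]$, and
$$[f_{v,w}]\le4v\,\Gamma(\beta+1)\,e^{4\beta w}\min\{1,\beta w\}^{1-\gamma}.\tag{1}$$

We perturb the flat stretch by translates of the Fejér kernel. All derivatives of this kernel are bounded by one, so the construction loses no constant depending on $\beta$.

### 3.2 Regret analysis

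**Theorem 3.1.** For all $\beta>1$, $L>0$, $T\ge1$ and $0\le a<1$,
$$R_T(\beta,L)\ge c\min\big\{T,\ \sqrt{\beta T}+\sqrt\rho\,\Psi\big\}.$$
The factor $\sqrt\rho$ can be omitted if $\mu\le\min\{\Delta,1/\beta\}$.

For large $T$, the instances that give the second term have decreasing demand. The leading term therefore also applies to a buyer with a random valuation.

## 4 A Matching Policy

### 4.1 Algorithm design

A partition into equal intervals fits a separate polynomial in every interval that contains a good price. We instead fit polynomials on *sets* of surviving prices. A set can have a large diameter and still admit an accurate fit, if it consists of a few small clusters.

**Width of a price set.** A *tuple* is a sequence $x=(x_0<\dots<x_{k+1})$ in $I\setminus\{0\}$. Put
$$D=x_{k+1}-x_0,\qquad \omega_i=\prod_{j\ne i}(x_i-x_j),\qquad W=\sum_i\frac1{x_i|\omega_i|},\qquad \mathrm{wd}(x)=(D^{1-\gamma}W)^{-1/\beta}.$$
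For a finite set $B\subset I\setminus\{0\}$, let $\mathrm{wd}(B)$ be the largest width of a tuple in $B$, or zero if there is none.

**Lemma 4.1.** Under Assumption 2.1, some $P\in\mathcal P_{k+1}$ satisfies $\max_B|r-P|\le\lambda\,\mathrm{wd}(B)^\beta$.

To *partition a finite set at width $h$*, scan it from left to right and repeatedly remove the longest initial segment of width at most $h$. We call these segments *blocks*. The next lemma is the main step of the upper bound. It shows that a near-optimal set needs few blocks, for every admissible demand function.

**Lemma 4.2.** Under Assumption 2.1, let $A\subset I\setminus\{0\}$ be finite, let $0<v\le1$, and suppose $|r-v|\le\alpha$ on $A$. The number $m$ of blocks in the partition of $A$ at width $h$ satisfies:

- (a) $m\le3+130\kappa/(vh)$, if $\alpha\le64\lambda h^\beta$;
- (b) $m\le130\kappa/(vh)+C\beta^2\max\{1,\alpha/(\lambda h^\beta)\}$, in all cases;
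- (c) $m\le C\beta^2\max\{1,\alpha/((v-\lambda)h^\beta)\}$, if $\beta$ is an integer and $v>\lambda$.

**Regression on a block.** Blocks are arbitrary finite sets, so we need sampling points that work for any geometry.

**Lemma 4.3.** For every finite $B\subset\mathbb R$ and $n\ge1$, there is $X\subset B$ with $|X|\le4n+1$ such that $\max_B|P|\le\sqrt2\max_X|P|$ for all $P\in\mathcal P_n$.

This lemma is only a tool, and we claim no priority for it. Its proof combines the argument of Bos and Vianello [3] with a determinant maximization in the manner of Kiefer and Wolfowitz [11]. See [16] for related results on subsets of the line.

The routine $\mathrm{Fit}(B,\eta,v,\delta)$ takes $X$ from Lemma 4.3 with $n=k+1$. It posts each $x\in X$ for $\lceil3v\eta^{-2}\ln(18\beta/\delta)\rceil$ periods and records the average revenue $\bar r(x)$. It returns a polynomial $\hat r\in\mathcal P_{k+1}$ that minimizes $\max_X|\hat r-\bar r|$.

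**Lemma 4.4.** Let $0<\eta\le v\le1$ and $0<\delta\le1$. Suppose that, on $B$, we have $r\le v$ and $|r-P|\le\tau$ for some $P\in\mathcal P_{k+1}$. Then Fit uses at most $C\beta v\eta^{-2}\ln(e\beta/\delta)$ periods, and
$$\max_B|\hat r-r|\le4(\eta+\tau+\xi).$$
Here $\xi\ge0$ satisfies $\mathbb P(\xi>0)\le\delta$ and $\mathbb E\xi\le\delta\eta$, conditionally on the history before the call.

**Two stages.** The first stage eliminates prices globally and learns the revenue level, which also bounds the variance. The second stage fixes the blocks and lets them compete through optimistic indices. Both use the grid
$$\mathcal G=\{a+i\Delta/n_0:1\le i\le n_0\},\qquad n_0=\lceil4\beta^2(1+L)T\rceil.$$

> **Algorithm 1.** Input: $\beta,L,T,a$ and an accuracy $\epsilon\in(0,1]$. Stop when $T$ periods have been used.
>
> Set $h_*=(\epsilon/\lambda)^{1/\beta}$, $N=1+\kappa/h_*$ and $\epsilon_s=2^{-s}$. Start with $s=0$, $A_0=\mathcal G$, $v_0=1$.
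>
> **Stage 1.** While $\epsilon_s>\epsilon\max\{1,N/(\beta^2v_s)\}$:
> 1. Partition $A_s$ at width $h_s=(\epsilon_s/(64\lambda))^{1/\beta}$, obtaining $m_s$ blocks.
> 2. Run $\mathrm{Fit}(B,\epsilon_s/64,v_s,\epsilon^2/(m_s\epsilon_s^2))$ on each block $B$. Let $\hat r$ be the resulting function on $A_s$, and let $\hat r_{\max}$ be its maximum.
> 3. Set $A_{s+1}=\{p\in A_s:\hat r(p)\ge\hat r_{\max}-\epsilon_s/4\}$ and $v_{s+1}=\max\{\epsilon_{s+1},\min\{v_s,\hat r_{\max}+\epsilon_s/8\}\}$. Increase $s$ by one.
>
> **Stage 2.** Put $v=v_s$, $\eta_j=2^{-j}v$ and $\delta_j=\min\{\eta_j/\epsilon,\epsilon/\eta_j\}^2$. Partition $A_s$ at width $h_*$. Give each block $B$ the active set $B_0=B$ and the index $v$. Repeat:
> 1. Select a block $B$ with the largest index. Suppose this is its $j$-th selection.
> 2. Compute $\hat r=\mathrm{Fit}(B_{j-1},\eta_j,v,\delta_j)$ and $\hat r_{\max}=\max_{B_{j-1}}\hat r$.
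> 3. Set $B_j=\{p\in B_{j-1}:\hat r(p)\ge\hat r_{\max}-16\eta_j\}$, and change the index of $B$ to $\hat r_{\max}+8\eta_j$.

### 4.2 Regret analysis

Let $p^*$ maximize $r$ on $\mathcal G$, and put $r^*=r(p^*)$. The next two lemmas measure regret against $r^*$. A phase of Stage 1 *fails* if one of its calls to Fit has $\xi>0$.

**Lemma 4.5.** The expected regret of Stage 1, together with that of all periods after a failure, is at most
$$C\big(T\epsilon+N\beta\ln(e\beta)/\epsilon\big).$$
If no phase fails, Stage 2 starts with $r^*\le v$ and with at most $CN/v$ blocks, one of which contains $p^*$.

**Lemma 4.6.** Suppose Stage 2 starts with $r^*\le v$ and with $m$ blocks, one of which contains $p^*$. Suppose that on each block $r$ is within $\tau\ge\epsilon$ of a polynomial in $\mathcal P_{k+1}$. Then the expected regret of Stage 2 is at most
$$C\big(T\tau+mv\beta\ln(e\beta)/\epsilon\big).$$

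The revenue level cancels in the product $mv$. Low revenue allows more blocks, but it reduces the variance in the same proportion.

**Theorem 4.1.** For all $\beta>1$, $L>0$, $T\ge1$ and $0\le a<1$,
$$R_T(\beta,L)\le C\min\big\{T,\ \sqrt{\ln(e\beta)}\,\big(\sqrt{\beta T}+\Psi\big)\big\}.$$

**Corollary 4.1 (Factorial law).** Let $\Lambda_\beta=\beta^{-1/4}\Gamma(\beta+1)^{-1/2}$. If $\beta\Delta\ge1$ and $L\le\Gamma(\beta)$, then for all $T$,
$$c\le\frac{R_T(\beta,L)}{\min\big\{T,\ \sqrt{\beta T}+\Lambda_\beta\,(LT)^{\frac{\beta+1}{2\beta+1}}\big\}}\le C\sqrt{\ln(e\beta)}.$$
This includes the price range $[0,1]$.

**Very smooth demand.** For fixed $L$ and $\beta=\ln T$, the minimax regret lies between constant multiples of $\sqrt{T\ln T}$ and $\sqrt{T\ln T\ln\ln T}$. The bound stated in [9] for this choice is $\sqrt T\ln^{3/2}T$.

**Comparison to existing works.** In our normalization, Theorem 3.1 of [9] gives
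$$\tilde O\Big((1+L)\sqrt\beta\,\Delta^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big).$$
For $L=1$ and a fixed price range, Corollary 4.1 improves the leading coefficient by more than $\sqrt{\beta!}$ as $\beta$ grows. It also shows that at most a factor $O(\sqrt{\ln\beta})$ remains to be gained. In this case the nonparametric term overtakes $\sqrt{\beta T}$ only when $\ln T$ is of order $\beta^2\ln\beta$.

The dependence $L^{1/(2\beta+1)}$, obtained in [5, 9] for known $L$, is correct once $L$ is so large that $\kappa=\Delta$. In the range of Corollary 4.1, the correct power is $L^{(\beta+1)/(2\beta+1)}$.

## 5 Discussion

**Unknown Hölder constant.** The policy of [9] does not use $L$, and pays a factor $1+L$. The factorial improvement is available on the same terms.

**Theorem 5.1.** Fix $\beta$, $a$ and a nominal constant $L_0>0$, and let $\Psi_0$ be the value of $\Psi$ at $L_0$. For every $T\ge T_0(\beta,a,L_0)$ there is one policy such that, for all $L>0$ and all instances satisfying Assumption 2.1,
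$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{\ln(e\beta)}\,\max\{1,L/L_0\}\,\Psi_0.$$

Take $L_0=1$, $\beta\ge\max\{2,1/\Delta\}$ and $T$ large. Consider the smallest $K$ for which one policy guarantees regret $K(1+L)T^{(\beta+1)/(2\beta+1)}$ for every $L$. Theorem 5.1 and Corollary 4.1 give
$$c\Lambda_\beta\le K\le C\sqrt{\ln(e\beta)}\,\Lambda_\beta.$$

**Revenue bounded below.** When $L$ is small compared with $\beta!$, our equal-revenue instances have very low revenue. For integer $\beta$, no other instances can force the nonparametric rate.

**Theorem 5.2.** Fix $\beta>1$, $L>0$ and $0<\underline r<a<1$. Restrict Assumption 2.1 to instances with $\max_Ir\ge\underline r$. As $T\to\infty$, the minimax regret is
$$\begin{cases}\Theta(\sqrt T)&\text{if $\beta$ is an integer and }L<\underline r\,\beta!,\\[2pt] \Theta\big(T^{\frac{\beta+1}{2\beta+1}}\big)&\text{if $\beta$ is an integer and }L>\underline r\,\beta!,\text{ or if $\beta$ is not an integer.}\end{cases}$$
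The implied constants may depend on $\beta,L,\underline r$ and $a$.

The first case assumes neither concavity nor a unique optimal price. As an example, take the Gaussian-mixture demand curve from the second experiment of [9], on $[2.6,3.8]$. It has $|f''|\le0.03$ and optimal revenue above $1.4$. The threshold for $\beta=2$ is $2\cdot1.4/3.8^3>0.05$, so two derivatives already place this curve in a class with regret $\Theta(\sqrt T)$.

**Role of the model.** The factorial law uses the fact that a demand in $[0,1]$ has variance at most its mean. We do not claim it for additive noise of fixed variance. If the lower derivatives of $f$ are also bounded, our upper bounds remain valid, but the instances of Proposition 3.1 may be excluded.

## 6 Conclusion

The minimax regret of smooth pricing is governed by $\sqrt{\beta T}+\Psi$. This answers the question of [9] about the dependence on $\beta$ and shows how far their bound can be improved.

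Three gaps remain. We do not know whether the factor $\sqrt{\ln(e\beta)}$ is needed. When $p_{\min}/p_{\max}$ is small and $\mu>\min\{\Delta,1/\beta\}$, our bounds differ by a further factor $\rho^{-1/2}\le\sqrt\beta$. Theorem 5.2 does not cover equality at the threshold. We have also made no attempt to optimize running time.

## Appendix A: Proofs

The classical facts (B1)–(B5) are stated in Appendix B.

### A.1 Proofs of the lower bound

**Proof of Lemma 3.1.** Let $\mathbb P_i$ be the law of the history under $f_i$. We may assume $\mathbb E_0\mathrm{Reg}(T)\le T\alpha$. The chain rule gives $n^{-1}\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $F_i$ be the fraction of periods with $G_i(p_t)<\alpha$. Disjointness gives $\sum_iF_i\le1$, so
$$\frac1n\sum_i\mathbb E_iF_i\le\frac1n+\frac14\le\frac34.$$
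Under $f_i$ the regret is at least $T\alpha(1-F_i)$, and the claim follows. ∎

**Proof of Proposition 3.1.**

*Case $k\ge20$.* Let $n=\lfloor k/10\rfloor\ge2$. Transfer the $2n$ nodes and polynomials of (B3) affinely to $I$. Let $x_1,\dots,x_n\ge1/2$ be the nodes in the upper half of $I$, and let $b_1,\dots,b_n$ be their polynomials. Define
$$Q(p)=\prod_{i=1}^n\Big(1-\frac p{x_i}\Big),\qquad H(p)=\frac{1-Q(p)^2}p,\qquad g=\sum_{i=1}^nb_i.$$
On $[0,1]$ each factor of $Q$ has modulus at most one and slope at most two in modulus. Since $Q(0)=1$, the function $H$ is a polynomial with $0\le H\le\min\{1/p,4n\}$. Also $0\le g\le1$ on $I$.

If $p\le1/4$, the distance from $p$ to each $x_i$ is at least $1/2$ in the coordinate of (B3). Hence $b_i(p)\le2/n^2$ and $g(p)\le2/n$. It follows that $0\le Hg\le8$ on all of $I$.

Put $\eta=\min\{1,\sqrt{n/(8T)}\}$ and
$$f_0=Hg/32,\qquad f_i=f_0(1+\eta b_i).$$
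These polynomials have degree at most $10n-3\le k$, and $0\le f_0\le1/4$, $f_0\le f_i\le1/2$.

The revenue of $f_i$ is at most $(1+\eta b_i)/32$, and it equals $(1+\eta)/32$ at $x_i$. So $G_i<\eta/64$ implies $b_i>1/2$, and these sets are disjoint. By (B5),
$$\mathrm{kl}(f_0,f_i)\le2f_0\eta^2b_i^2\le\eta^2b_i/2.$$
The average over $i$ is at most $\eta^2/(2n)\le1/(16T)$. Lemma 3.1 gives regret at least $T\eta/256$.

*Case $k<20$.* It suffices to prove a bound $c\sqrt T$. We use an uninformative price, as in [4], keeping the constant independent of $\Delta$. Put
$$p_0=1-\Delta/4,\qquad \eta=\frac1{576\sqrt T},\qquad h=\min\{\Delta/4,\sqrt\eta\},\qquad s=\eta/h.$$
With $u=p-p_0$, let $f_0=(2-p/p_0)/8$ and $f_\pm=f_0\pm su$. Then $f_0\in[1/12,1/4]$ and $|su|\le1/24$. The optimal revenue of $f_0$ is $p_0/8$, and $G_0=u^2/(8p_0)\in[u^2/8,u^2/6]$.

At $u=\pm h$, the revenue of $f_\pm$ exceeds $p_0/8$ by at least $sh/2-h^2/6\ge\eta/3$. Where $\pm u\le0$, it is at most $p_0/8$. So the two sets $\{G_\pm<\alpha\}$ are disjoint for $\alpha=\eta/3$.

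If $h=\Delta/4$, then $s^2u^2\le16\eta^2$. Otherwise $s^2u^2=\eta u^2\le8\eta G_0$. In both cases,
$$\mathrm{kl}(f_0,f_\pm)\le48s^2u^2\le768\eta^2(1+G_0/\alpha).$$
Lemma 3.1 gives regret at least $T\eta/12$. ∎

**Proof of Lemma 3.2.** Write $p_0=1-w\ge3/4$. The claim about revenue is immediate. For $p\le p_0$,
$$f_{v,w}(p)=\frac v{p_0}\sum_{j=0}^k(1-p/p_0)^j.$$
Together with the claim about revenue, this gives the bounds on $f_{v,w}$ and its derivative.

The $k$-th derivative is continuous, and it is constant on $[a,p_0]$. So the seminorm is that of $v/p$ on $[p_0,1]$. For $p_0\le x<y\le1$ and $u=y-x$, we use $k+1\le2\beta$ to get
$$x^{-k-1}-y^{-k-1}\le e^{4\beta w}\min\{1,4\beta u\}\le4e^{4\beta w}(\beta u)^\gamma\min\{1,\beta w\}^{1-\gamma}.$$
Multiply by $v\,k!$ and apply (B1). ∎

**Proof of Theorem 3.1.**

*The base instance.* Choose
$$w=\frac14\min\Big\{\Delta,\frac{\ln(e+\mu)}\beta\Big\},\qquad v_1=\frac\mu{8\sigma(e+\mu)},\qquad v=\min\{v_1,\rho/16\}.$$
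By Lemma 3.2, $f_0=f_{v,w}$ satisfies $v\le f_0\le1/4$ and $[f_0]\le L/2$.

We have $w\ge\kappa/4$ and $w\ge\sigma/(4\beta)$. If $\mu\le1$, then $v_1w\ge\mu/(128\beta)\ge\kappa/128$. If $\mu>1$, then $v_1\ge1/32$, and again $v_1w\ge\kappa/128$. Hence
$$vw\ge\rho\kappa/128.\tag{2}$$
If $\mu\le\min\{\Delta,1/\beta\}=\sigma/\beta$, then $v=v_1$, and (2) holds without $\rho$.

*The alternatives.* Put
$$\eta=\min\Big\{\frac14,\ \frac1{32}\Big(\frac{vwL^{1/\beta}}T\Big)^{\frac\beta{2\beta+1}}\Big\},\qquad u=\Big(\frac{4\eta}L\Big)^{1/\beta},\qquad n=\Big\lfloor\frac w{2\pi u}\Big\rfloor+1.$$
For $1\le i\le n$, let $x_i=1-w+2\pi u(i-1)$. With the kernel $b$ of (B4), define
$$b_i(p)=b\big((p-x_i)/u\big),\qquad f_i=f_0+\eta b_i.$$
Then $\sum_ib_i\le1$ and $[\eta b_i]\le2\eta u^{-\beta}=L/2$. So $f_i$ satisfies Assumption 2.1 and takes values in $[v,1/2]$.

The revenue of $f_i$ is at most $v+\eta b_i$ everywhere, and at least $v+3\eta/4$ at $x_i$. Thus $G_i<\eta/4$ implies $b_i>1/2$, and these sets are disjoint. Furthermore,
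$$\frac1n\sum_i\mathrm{kl}(f_0,f_i)\le\frac{2\eta^2}{vn}\le\frac{16\pi\,\eta^{2+1/\beta}}{vwL^{1/\beta}}\le\frac1{16T}.$$

If $n\ge2$, Lemma 3.1 gives $R_T\ge T\eta/16$. If $n=1$, the last display gives $T\eta\le\sqrt T$, so $R_T\ge cT\eta$ by Proposition 3.1. By (2), $T\eta\ge c\min\{T,\sqrt\rho\,\Psi\}$. Combining this with Proposition 3.1 proves the theorem.

Finally, $f_i'\le-v+\eta/u$, and $\eta/u\to0$ as $T\to\infty$ because $\beta>1$. So these instances are decreasing for large $T$. ∎

### A.2 Proofs of the approximation and counting lemmas

**Proof of Lemma 4.1.** For a tuple $x$,
$$f[x]=\big(f[x_{k+1},x_1,\dots,x_k]-f[x_0,x_1,\dots,x_k]\big)/D.$$
Represent both terms by (B2) with the same random weights. The arguments of $f^{(k)}$ differ by $t_0D$, where $t_0$ has the $\mathrm{Beta}(1,k)$ law. Since $\mathbb Et_0^\gamma=k!\,\Gamma(1+\gamma)/\Gamma(\beta+1)$ and $\Gamma(1+\gamma)\le1$,
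$$|f[x]|\le\lambda D^{\gamma-1}.\tag{3}$$

Let $\theta=f[x]/W$. The values $f(x_i)-\theta\,\mathrm{sgn}(\omega_i)/x_i$ have divided difference zero, so they are the values of some $Q\in\mathcal P_k$. It satisfies
$$x_i|f(x_i)-Q(x_i)|=|\theta|\le\lambda\,\mathrm{wd}(x)^\beta.$$

For $p\in B$, consider the convex set $\{Q\in\mathcal P_k:p|f(p)-Q(p)|\le\lambda\,\mathrm{wd}(B)^\beta\}$. We have shown that any $k+2$ of these sets intersect. By Helly's theorem in dimension $k+1$, all of them contain a common $Q$. If $|B|\le k+1$, we obtain $Q$ by interpolation. Take $P(p)=pQ(p)$. ∎

**Proof of Lemma 4.2.** Let $q(p)=f(p)-v/p$, so that $|q(p)|\le\alpha/p$ on $A$.

*Step 1: wide tuples are close to each other.* Suppose $x$ and $y$ are tuples in $A$ with $x_{k+1}\le y_0$, and both satisfy $\mathrm{wd}^\beta\ge\alpha/(64\lambda)$. We claim that
$$y_0-x_{k+1}\le130\kappa/v.\tag{4}$$
For the tuple $x$, since $D\le\Delta\le\sigma$,
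$$|q[x_0,\dots,x_k]|=\Big|\sum_{i\le k}\frac{q(x_i)(x_i-x_{k+1})}{\omega_i}\Big|\le\alpha DW=\frac{\alpha D^\gamma}{\mathrm{wd}(x)^\beta}\le64\mu.$$
The same holds for $y$. By (B2), there are $\zeta_1\in[x_0,x_k]$ and $\zeta_2\in[y_0,y_k]$ with $|q^{(k)}(\zeta_i)|\le64\mu\,k!$.

Put $z=(k+1)(\zeta_2-\zeta_1)$. We have $q^{(k)}/k!=f^{(k)}/k!-(-1)^kvp^{-k-1}$. Assumption 2.1 and (B1) therefore give
$$v\big(\zeta_1^{-k-1}-\zeta_2^{-k-1}\big)\le128\mu+\lambda z^\gamma.$$
The left side is at least $v(e^z-1)$, because $\zeta_2\le1$ and $\ln(\zeta_2/\zeta_1)\ge\zeta_2-\zeta_1$.

If $\sigma<1$, then $z\le2\sigma$. If $\sigma=1$, we use $z^\gamma\le\max\{1,z\}\le e^{z/2}$. In both cases $\lambda z^\gamma\le\mu(1+e^{z/2})$. Hence
$$v(e^z-1)\le65\mu(1+e^{z/2}),\qquad\text{that is,}\qquad e^{z/2}\le1+65\mu/v.$$
It follows that
$$\zeta_2-\zeta_1\le\frac2\beta\ln\Big(1+\frac{65\mu}v\Big)\le\frac{130}v\cdot\frac{\ln(1+\mu)}\beta.$$
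Since also $\zeta_2-\zeta_1\le\Delta$, this proves (4).

*Step 2: blocks are separated.* For any tuple, the divided difference of $(p-x_0)^{k+1}$ equals one. So $1\le D^{k+1}x_{k+1}W$, which means $\mathrm{wd}(x)^\beta\le x_{k+1}D^\beta$.

Let $z_1<\dots<z_m$ be the smallest points of the blocks. For $i<m$, maximality of the $i$-th block implies that $A\cap[z_i,z_{i+1}]$ contains a tuple of width greater than $h$. Hence
$$z_{i+1}-z_i>h\,z_{i+1}^{-1/\beta}\ge h.\tag{5}$$
In case (a), if $m\ge3$, apply (4) to the tuples in $[z_1,z_2]$ and $[z_{m-1},z_m]$. This gives $(m-3)h\le130\kappa/v$, and proves (a).

*Step 3: many blocks contain a much wider tuple.* Given $M\ge1$, put $j=\lceil4(k+2)M\rceil$ and $J=(k+2)j\le C\beta^2M$. We claim that if $i+J\le m$, then $A\cap[z_i,z_{i+J}]$ contains a tuple with $\mathrm{wd}^\beta>Mh^\beta$.

Let $y_l=z_{i+(l+1)j}$ for $-1\le l\le k+1$, and take $y=(y_0,\dots,y_{k+1})$. By (5),
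$$y_l(y_l-y_{l-1})^\beta>(jh)^\beta\qquad(0\le l\le k+1).$$
For $0\le l\le k$ we also have $y_l(y_{l+1}-y_l)^\beta>(jh)^\beta/2$. If $y_{l+1}\le2y_l$, this follows from the display at $l+1$. Otherwise $y_{l+1}-y_l>y_l-y_{l-1}$, and it follows from the display at $l$.

So the distance $u_l$ from $y_l$ to its nearest neighbor in $y$ satisfies $y_lu_l^\beta>(jh)^\beta/2$. The farthest point is at distance at least $D/2$, so $|\omega_l|\ge Du_l^k/2$. Using $D\ge u_l$, we obtain
$$D^{1-\gamma}W\le\sum_l\frac2{y_lu_l^\beta}<\frac{4(k+2)}{(jh)^\beta}\le\frac1{Mh^\beta}.$$
This proves the claim.

*Step 4: parts (b) and (c).* For (b), take $M=\max\{1,\alpha/(\lambda h^\beta)\}$. If $m\ge2J+1$, Step 3 gives tuples in $[z_1,z_{1+J}]$ and $[z_{m-J},z_m]$ to which (4) applies. Thus $(m-2J-1)h\le130\kappa/v$.

For (c), we have $\gamma=1$. The divided difference of $v/p$ on a tuple has modulus $v/\prod_ix_i\ge v$. By (3), every tuple in $A$ satisfies
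$$v-\lambda\le|q[x]|\le\alpha W=\alpha/\mathrm{wd}(x)^\beta.$$
Step 3 with $M=\max\{1,\alpha/((v-\lambda)h^\beta)\}$ then forces $m\le J$. ∎

**Proof of Lemma 4.3.** We may assume $|B|>4n+1$. For weights $\nu\ge0$ on $B$, let
$$\phi_d(x)=(1,x,\dots,x^{d-1})^\top,\qquad M_d=\sum_x\nu_x\phi_d(x)\phi_d(x)^\top,\qquad K_d(p,x)=\phi_d(p)^\top M_d^{-1}\phi_d(x).$$
Put $d=n+1$ and $d'=2n+1$. On weights with at least $d'$ positive entries, consider the continuous, scale-invariant function
$$F(\nu)=\frac1{d'}\ln\det M_{d'}-\frac1d\ln\det M_d.$$

We first show that $F$ has a maximizer. Order the weights as $\nu_{(1)}\ge\nu_{(2)}\ge\cdots$. All Vandermonde determinants on $B$ are nonzero. The Cauchy–Binet formula therefore gives $\ln\det M_d=\sum_{i\le d}\ln\nu_{(i)}+O_B(1)$, and likewise for $d'$. Hence
$$F(\nu)=O_B(1)-\frac1{dd'}\sum_{i\le d<j\le d'}\ln\frac{\nu_{(i)}}{\nu_{(j)}}\le O_B(1)-\frac1{dd'}\ln\frac{\nu_{(1)}}{\nu_{(d')}}.$$
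With the normalization $\nu_{(1)}=1$, the superlevel sets are compact, so a maximizer exists.

At a maximizer, the right derivative in each $\nu_p$ is nonpositive. This gives $K_{d'}(p,p)/d'\le K_d(p,p)/d$, and so $K_{d'}(p,p)\le2K_d(p,p)$ for every $p\in B$.

By Carathéodory's theorem for cones, we can replace $\nu$ by weights on a set $X\subset B$ of at most $4n+1$ points with the same moments of orders $0,\dots,4n$. Both matrices are unchanged. For $P\in\mathcal P_n$, apply Cauchy–Schwarz to the polynomial $x\mapsto P(x)K_d(p,x)$, which has degree at most $2n$:
$$P(p)^2K_d(p,p)^2\le K_{d'}(p,p)\sum_{x\in X}\nu_xP(x)^2K_d(p,x)^2\le2K_d(p,p)^2\max_XP^2.$$
Divide by $K_d(p,p)^2>0$. ∎

**Proof of Lemma 4.4.** We have $|X|\le4k+5\le9\beta$ and $v/\eta^2\ge1$, which gives the bound on the number of periods.

Put $Z=\max_X|\bar r-r|$, $\xi=(Z-\eta)_+$ and $\ell=\ln(18\beta/\delta)\ge1$. Each observed revenue lies in $[0,1]$ and has variance at most $v$. By (B5),
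$$\mathbb P(Z>y)\le18\beta e^{-\ell y/\eta}\qquad(y\ge\eta).$$
Evaluating at $y=\eta$ and integrating over $y\ge\eta$ give the two claims about $\xi$.

The definition of $\hat r$ gives $\max_X|\hat r-P|\le2(Z+\tau)$. By Lemma 4.3,
$$\max_B|\hat r-r|\le2\sqrt2(Z+\tau)+\tau\le4(\eta+\tau+\xi).$$
∎

### A.3 Proofs of the upper bound

**Proof of Lemma 4.5.** If no phase before $s$ has failed, then
$$p^*\in A_s,\qquad \epsilon_s\le v_s\le1,\qquad v_s-\epsilon_s\le r\le v_s\ \text{ on }A_s.\tag{6}$$
This is true for $s=0$. Suppose it holds at $s$ and phase $s$ does not fail. Lemmas 4.1 and 4.4 give $|\hat r-r|\le\epsilon_s/8$ on $A_s$. So $p^*$ survives, and on $A_{s+1}$ the revenue lies in $[\hat r_{\max}-3\epsilon_s/8,\ \hat r_{\max}+\epsilon_s/8]$. Together with $r\ge0$, this gives (6) at $s+1$.

Under (6), every later price loses at most $\epsilon_s$, since it belongs to $A_s$. Phase $s$ is the first to fail with probability at most $(\epsilon/\epsilon_s)^2$. Failures therefore cost at most $\sum_{\epsilon_s>\epsilon}T\epsilon^2/\epsilon_s\le2T\epsilon$ in expectation.

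Now consider a phase that starts under (6). Since $h_s\ge h_*/64$, Lemma 4.2(a) gives $m_s\le CN/v_s$. The loop condition gives $N/v_s\le\beta^2\epsilon_s/\epsilon$, so $\ln m_s\le C\ln(e\beta\epsilon_s/\epsilon)$. By Lemma 4.4, the regret of the phase is at most
$$\frac{C\beta\,m_sv_s}{\epsilon_s}\ln\frac{e\beta\epsilon_s}\epsilon.\tag{7}$$
Substitute $m_sv_s\le CN$ and sum over the dyadic values $\epsilon_s>\epsilon$. The total is at most $CN\beta\ln(e\beta)/\epsilon$.

When the loop ends, either $\epsilon_s\le\epsilon$ or $\epsilon_s/\epsilon\le N/(\beta^2v_s)$. Apply Lemma 4.2 at width $h_*$, using part (a) if $\epsilon_s\le\epsilon$ and part (b) otherwise. In both cases there are at most $CN/v_s$ blocks. ∎

**Proof of Lemma 4.6.** Let $\xi_{B,j}$ be the variable of Lemma 4.4 for the $j$-th selection of $B$. Set it to zero if $j=0$ or if that call is not completed. Then $\mathbb E\xi_{B,j}\le\delta_j\eta_j$, and the estimation error of the call is at most $4(\eta_j+\tau+\xi_{B,j})$.

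*The optimal block keeps a high index.* Let $B^*$ be the block containing $p^*$, and abbreviate $\xi_j=\xi_{B^*,j}$.

While $\eta_j\ge\tau$, the error is at most $8\eta_j+4\xi_j$. If the best active price is eliminated, its estimate is more than $16\eta_j$ below that of the empirical maximizer, which survives. So the best active revenue falls by at most $8\xi_j$.

At the first selection with $\eta_j<\tau$, every survivor is within $32\tau+8\xi_j$ of the previous best active revenue. Later active sets are subsets of this one. Thus the best active revenue in $B^*$ is always at least $r^*-32\tau-8\sum_j\xi_j$.

The index after selection $j$ is at least $\max_{B^*_{j-1}}r-4\tau-4\xi_j$, and the initial index is $v\ge r^*$. Hence the index of $B^*$ never falls below $r^*-Y$, where
$$Y=36\tau+12\sum_j\xi_j,\qquad \mathbb EY\le36\tau+12\sum_j\delta_j\eta_j\le C\tau.$$

*Every selected price is nearly optimal.* When $B$ is selected for the $(j+1)$-th time, its index is at least $r^*-Y$. For $j\ge1$, every $p\in B_j$ has an estimate within $24\eta_j$ of that index. Therefore
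$$r^*-r(p)\le Y+4\tau+28\eta_j+4\xi_{B,j}.$$
This also holds for $j=0$, since $\eta_0=v\ge r^*$.

The $(j+1)$-th call lasts at most $C\beta v\eta_j^{-2}\ln(e\beta/\delta_j)$ periods. Charge $Y+4\tau+28\epsilon$ to each of the at most $T$ periods, and charge the remainder to the calls. The expected regret is at most
$$CT\tau+Cm\beta v\Big(\sum_{\eta_j>\epsilon}\frac{\ln(e\beta\eta_j/\epsilon)}{\eta_j}+\sum_{\eta_j\le\epsilon}\frac{\eta_j\ln(e\beta\epsilon/\eta_j)}{\epsilon^2}\Big).$$
Each sum is at most $C\ln(e\beta)/\epsilon$. ∎

**Proof of Theorem 4.1.** We first bound the grid error. Let $P$ be the degree-$k$ Taylor polynomial of $f$ at $a$. Then $|f-P|\le L$ and $|f'-P'|\le L$ on $I$. Markov's inequality (B3) gives $|P'|\le2k^2(1+L)/\Delta$, and so
$$|r'|\le4\beta^2(1+L)/\Delta.\tag{8}$$
Restricting prices to $\mathcal G$ thus costs at most one in total.

Choose $\epsilon=\sqrt{\ln(e\beta)}\,(\sqrt{\beta T}+\Psi)/T$. If $\epsilon>1$, the trivial bound $T$ suffices. Otherwise Lemmas 4.1, 4.5 and 4.6, with $\tau=\epsilon$, give
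$$\mathbb E\,\mathrm{Reg}(T)\le1+C\big(T\epsilon+N\beta\ln(e\beta)/\epsilon\big).$$
By (B1), $N\beta\le\beta+C\kappa(L/\epsilon)^{1/\beta}$. Our choice of $\epsilon$ ensures
$$T\epsilon^2\ge\beta\ln(e\beta),\qquad T\epsilon^{2+1/\beta}\ge\kappa L^{1/\beta}\ln(e\beta).$$
Hence $N\beta\ln(e\beta)/\epsilon\le CT\epsilon$, and the regret is at most $CT\epsilon$. ∎

**Proof of Corollary 4.1.** Here $\sigma=1$ and $\mu=\lambda\le1/\beta\le\Delta$. So $\kappa\asymp\lambda/\beta$, and Theorem 3.1 holds without $\sqrt\rho$. By (B1), $\Gamma(\beta+1)^{1/(4\beta+2)}\asymp\beta^{1/4}$. Therefore
$$\big(\beta\,\Gamma(\beta+1)\big)^{-\frac\beta{2\beta+1}}\asymp\beta^{-1/2}\,\Gamma(\beta+1)^{-1/2}\,\beta^{1/4}=\Lambda_\beta,$$
and $\Psi\asymp\Lambda_\beta(LT)^{(\beta+1)/(2\beta+1)}$. Apply Theorems 3.1 and 4.1. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** Run Algorithm 1 with input $L_0$ and the accuracy $\epsilon$ chosen in Theorem 4.1, with one change. Every phase of Stage 1 partitions at the same width $(\epsilon/(64\lambda_0))^{1/\beta}$. The subscript $0$ on $\lambda$ and $\kappa$ indicates their values at $L_0$.

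As $T\to\infty$, we have $\epsilon\to0$, and $N$ grows as a power of $1/\epsilon$. So we can choose $T_0$ such that, for $T\ge T_0$,
$$\epsilon\le1,\qquad \sqrt{\beta T}\le\Psi_0,\qquad \beta^2\ln^2(e\beta/\epsilon)\le N.$$

The classes are nested, so we may assume $L=\theta L_0$ with $\theta\ge1$. Then $\lambda=\theta\lambda_0$ and $\kappa\le\theta\kappa_0$. By (8), the grid costs at most $\theta$.

The approximation error in Stage 1 is at most $\theta\epsilon/64$. Hence the proof of (6) and the bound on the cost of failures remain valid for all phases with $\epsilon_s\ge\theta\epsilon$. For such a phase, Lemma 4.2(b) gives
$$m_s\le C\theta N/v_s+C\beta^2\epsilon_s/\epsilon.$$
The loop condition and $\theta\le\epsilon_s/\epsilon$ again imply $\ln m_s\le C\ln(e\beta\epsilon_s/\epsilon)$. Summing (7), these phases cost at most
$$\frac{C\theta N\beta\ln(e\beta)}\epsilon+\frac{C\beta^3\ln^2(e\beta/\epsilon)}\epsilon\le C\theta T\epsilon.$$

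Suppose none of them fails. If Stage 1 reaches a value $\epsilon_s<\theta\epsilon$, then (6) at the first such $s$ bounds all remaining regret by $\theta T\epsilon$. Otherwise Lemma 4.2(b), the exit condition and $\beta^2\le N$ show that Stage 2 starts with at most $C\theta N/v$ blocks. Lemma 4.6 with $\tau=\theta\epsilon$ bounds its regret by $C\theta T\epsilon$.

Since $T\epsilon\le2\sqrt{\ln(e\beta)}\,\Psi_0$, the theorem follows. ∎

**Proof of Theorem 5.2.** In this proof, implied constants may depend on $\beta,L,\underline r$ and $a$, and $T$ is large.

*Below the threshold.* Let $\beta$ be an integer and $\lambda<\underline r$. Run Stage 1 with $\epsilon=T^{-1/2}$ and the loop condition $\epsilon_s>\epsilon$. Afterwards, post any surviving price.

Under (6), $v_s\ge r^*\ge\underline r-1/T$, so $v_s-\lambda\ge(\underline r-\lambda)/2$. Lemma 4.2(c) gives $m_s=O(1)$. By (7), the phases cost $O(1/\epsilon)$. Failures and the remaining periods cost $O(T\epsilon)$. The regret is therefore $O(\sqrt T)$.

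For the lower bound, multiply the three linear demand functions in the proof of Proposition 3.1 by $8\underline r/p_0$. All three then have revenue $\underline r$ at $p_0$. The base function takes values in $[2\underline r/3,\underline r/a]\subset(0,1)$, and the perturbations tend to zero uniformly. The gaps and the bound on the relative entropies change only by constant factors. Taking $\eta$ to be a sufficiently small multiple of $T^{-1/2}$ gives $\Omega(\sqrt T)$.

*The other cases.* The upper bound is Theorem 4.1. For the lower bound, let $w\to0$ in Lemma 3.2. The seminorm $[f_{\underline r,w}]$ tends to $\underline r\,\beta!$ if $\beta$ is an integer. Otherwise it tends to zero, by (1). Fix $w$ such that $L'=L-[f_{\underline r,w}]>0$.

The function $f_0=f_{\underline r,w}$ takes values in $[\underline r,\underline r/a]\subset(0,1)$. Add the bumps from the proof of Theorem 3.1, with height $\eta$ and scale $u=(2\eta/L')^{1/\beta}$. For small $\eta$, all resulting instances satisfy Assumption 2.1 and have optimal revenue at least $\underline r$.

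There are $\Theta(\eta^{-1/\beta})$ alternatives, and the sets $\{G_i<\eta/4\}$ are disjoint. The average relative entropy is $O(\eta^{2+1/\beta})$. Apply Lemma 3.1 with $\eta$ a sufficiently small multiple of $T^{-\beta/(2\beta+1)}$. ∎

## Appendix B: Related Material

**(B1) Gamma function.** Log-convexity of $\Gamma$ gives $k!\,\beta^\gamma\le\Gamma(\beta+1)\le k!\,(k+1)^\gamma$. Stirling's formula gives $\Gamma(\beta+1)^{1/\beta}\asymp\beta$ for $\beta\ge1$.

**(B2) Divided differences [8].** For distinct points, $g[y_0,\dots,y_n]=\sum_ig(y_i)/\prod_{j\ne i}(y_i-y_j)$. This is the coefficient of $p^n$ in the interpolating polynomial. If $g\in C^n$, then
$$g[y_0,\dots,y_n]=\frac1{n!}\,\mathbb E\,g^{(n)}\Big(\sum_it_iy_i\Big),$$
where $t$ is uniform on the probability simplex. In particular, it equals $g^{(n)}(\zeta)/n!$ for some $\zeta$ in the convex hull of the points.

**(B3) Polynomials on an interval [7].** Let $t_1,\dots,t_m$ be the zeros of the Chebyshev polynomial $\mathsf T_m$. The Hermite–Fejér polynomials
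$$b_i(t)=(1-tt_i)\Big(\frac{\mathsf T_m(t)}{m(t-t_i)}\Big)^2$$
have degree at most $2m-1$, are nonnegative on $[-1,1]$, sum to one, and satisfy $b_i(t_i)=1$. Markov's inequality states that $\max_I|P'|\le(2k^2/\Delta)\max_I|P|$ for $P\in\mathcal P_k$.

**(B4) Fejér kernel.** The function
$$b(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|t|)e^{\mathrm itx}\,dt$$
satisfies $b(0)=1$ and $\sum_{j\in\mathbb Z}b(x-2\pi j)=1$. The integral shows that $|b^{(j)}|\le1$ for all $j$. Hence $|b^{(k)}(x)-b^{(k)}(y)|\le2|x-y|^\gamma$.

**(B5) Probability [14].** We have $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. If $\bar Y$ is the average of $n$ i.i.d. variables in $[0,1]$ with variance at most $v$, Bernstein's inequality gives
$$\mathbb P\big(|\bar Y-\mathbb E\bar Y|>y\big)\le2\exp\Big(-\frac{ny^2}{2v+2y/3}\Big).$$
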